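# A Short Analysis of the Stochastic Momentum Three Points Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the complexity bounds of Gorbunov, Bibi, Sener, Bergou and Richtárik for the derivative-free method SMTP. With a constant stepsize, SMTP queries exactly the same points as the momentum-free method STP with a rescaled stepsize. Importance sampling only rescales the search directions. After these two reductions, one inequality gives all ten of their theorems, with their constants, for non-convex, convex and strongly convex functions.

The two constant-stepsize theorems for SMTP are proved for the published algorithm. The other eight allow the stepsize to change, and we show by example that they are false for the published pseudocode. We prove them after adding one assignment, which enforces an identity that the original proofs use.

## 1 Introduction

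This note concerns the unconstrained problem

$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$

where $f$ is differentiable, bounded below, and accessible only through its values.

**DFO.** In derivative-free optimization (DFO), the stochastic three points method (STP) of Bergou et al. (2020) draws a direction $s$ and moves from $z$ to the best of $z$, $z-hs$ and $z+hs$. Its analysis rests on a one-step inequality, their Lemma 3.5, which we reprove and use. Later work treats minibatches and noise (Boucherouite et al., 2024; Chayti et al., 2025), almost sure convergence and decreasing stepsizes (El Bakkali El Kadi & Saadi, 2025), and curvature that depends on the direction (Peng et al., 2026).

**Momentum.** Gorbunov et al. (2020), cited below as [G], obtained SMTP by combining STP with the heavy ball method of Polyak (1964). Their main result is the set of bounds in Theorems 3.1–3.5 of [G], derived with the virtual iterates of Yang et al. (2016). For stochastic gradients and small stepsizes, momentum is known to act approximately as a change of stepsize (Yuan et al., 2016). For SMTP this is exact. The formula responsible, (5) below, already appears in the proof of Lemma A.1 of [G]. However, [G] and the later papers we know treat SMTP and STP as different methods.

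**Importance Sampling.** Bibi et al. (2020) analyzed STP with non-uniform coordinate sampling. Its momentum version, SMTP_IS, is the subject of Theorems E.1–E.5 of [G]. Both papers prove a new one-step lemma for this setting and then derive each rate again.

**Contributions.**

- **One analysis for both methods.** We remove the momentum and the sampling weights before estimating anything. The original argument has two key lemmas, an auxiliary lemma on sequences and ten separate proofs. Ours has one lemma, five proofs of a few lines each, and a substitution of constants.
- **Fewer steps within the proofs.** We sum no geometric series and make no comparison with an ideal stepsize. The estimates that remain are standard and are credited where used. For the non-convex theorem alone the saving is modest, since its original proof is already short.
- **A necessary correction.** Theorems 3.1 and 3.2 of [G] are proved exactly as stated. The remaining eight fail as printed (Section 5). We prove them, under the same hypotheses and with the same bounds, once line (R) of Algorithm 1 is added.

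> **Algorithm 1: SMTP, with an optional recentering line**
>
> Given $x^0\in\mathbb R^d$, $\beta\in[0,1)$ and a distribution $\mathcal D$, put $v^{-1}=0$ and $z^0=x^0$. For $k=0,1,\dots$:
>
> **1.** Draw $s^k\sim\mathcal D$ independently of the past. Choose $\gamma^k\ge0$ and put $h_k=\gamma^k/(1-\beta)$.
>
> **(R)** Overwrite $x^k$ by $z^k+\beta h_kv^{k-1}$.
>
> **2.** Form $v_\pm=\beta v^{k-1}\pm s^k$, $\;x_\pm=x^k-\gamma^kv_\pm$ and $\;z_\pm=x_\pm-\beta h_kv_\pm$.
>
> **3.** Among $(x^k,v^{k-1},z^k)$, $(x_+,v_+,z_+)$ and $(x_-,v_-,z_-)$, let $(x^{k+1},v^k,z^{k+1})$ be a triple whose last entry has the least value of $f$.

Without (R), this is Algorithm 1 of [G]. The last line of their pseudocode shifts the index of $v$ by one, and we use the indexing of their text and proofs. Line (R) plays a role similar to the momentum correction of Goyal et al. (2017).

| Assumptions on $f$ | Stepsize | Complexity | Theorem, here and in [G] | Needs (R) |
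|---|---|---|---|---|
| None | constant | $\dfrac{2r_0L\gamma_{\mathcal D}}{\mu_{\mathcal D}^2\varepsilon^2}$ | 3.1 | no |
| Convex, $R_0<\infty$ | constant | $\dfrac{L\gamma_{\mathcal D}R_0^2}{\mu_{\mathcal D}^2\varepsilon}\ln\dfrac{2r_0}{\varepsilon}$ | 3.2 | no |
| $\mu$-strongly convex | solution-free | $\dfrac{L}{\mu\mu_{\mathcal D}^2}\ln\dfrac{2r_0}{\varepsilon}$ | 3.5 | yes |

*Table 1: The headline bounds of [G] for $L$-smooth $f$. The symbols are defined in Sections 2 and 3.*

## 2 Notation and Definitions

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. Write

$$f_*=\inf f,\qquad \Delta(x)=f(x)-f_*,\qquad r_k=\mathbf E\,\Delta(z^k),\qquad g^k=\nabla f(z^k).$$

Step 3 makes $f(z^k)$ non-increasing. We assume $r_0>0$, since otherwise every $z^k$ is a minimizer. Stepsizes are specified through $h_k=\gamma^k/(1-\beta)$.

A function is *$L$-smooth* if its gradient is $L$-Lipschitz in $\|\cdot\|_2$. Integrating along a segment then gives $f(x+y)\le f(x)+\langle\nabla f(x),y\rangle+\frac L2\|y\|_2^2$.

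## 3 Stochastic Momentum Three Points (SMTP)

We need smoothness only along the sampled lines. This is what lets the same proofs cover importance sampling.

**Assumption 3.1.** The distribution $\mathcal D$ has a finite second moment. There are a measurable function $\ell\ge0$ and constants $a,b>0$ such that

$$f(x+ts)\le f(x)+t\langle\nabla f(x),s\rangle+\tfrac12\ell(s)t^2 \tag{2}$$

for all $x\in\mathbb R^d$, $t\in\mathbb R$ and $s$ in the support of $\mathcal D$, and

$$\mathbf E\,\ell(s)\le b,\qquad \mathbf E|\langle g,s\rangle|\ge a\|g\|\quad\text{for all }g\in\mathbb R^d. \tag{3}$$

The standing hypotheses of [G] are that $f$ is $L$-smooth, $\gamma_{\mathcal D}=\mathbf E\|s\|_2^2<\infty$, and $\mathbf E|\langle g,s\rangle|\ge\mu_{\mathcal D}\|g\|_{\mathcal D}$ for some norm $\|\cdot\|_{\mathcal D}$ and some $\mu_{\mathcal D}>0$. They give Assumption 3.1 with

$$\|\cdot\|=\|\cdot\|_{\mathcal D},\qquad \ell(s)=L\|s\|_2^2,\qquad a=\mu_{\mathcal D},\qquad b=L\gamma_{\mathcal D}. \tag{4}$$

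Throughout this section Assumption 3.1 holds, and **either the stepsize is constant or line (R) is used**. The proofs are in Appendices A–D.

**Lemma 3.1.** *The trial points at iteration $k$ are*

$$z_\pm=z^k\mp h_ks^k. \tag{5}$$

*Thus $(z^k)$ is a run of STP with stepsizes $h_k$, and*

$$\Delta(z^{k+1})\le\Delta(z^k)-h_k|\langle g^k,s^k\rangle|+\tfrac12\ell(s^k)h_k^2. \tag{6}$$

*If $h_k$ is deterministic, then*

$$r_{k+1}\le r_k-ah_k\,\mathbf E\|g^k\|+\tfrac12bh_k^2. \tag{7}$$

In the heavy ball method, the velocity influences $z$ because the gradient is evaluated at $x$. In SMTP the direction does not depend on $x$, so this influence disappears.

### 3.1 Non-Convex Case

**Theorem 3.1.** *Let $h_k\equiv h>0$, and let $\bar z^K$ be drawn uniformly from $z^0,\dots,z^{K-1}$. Then*

$$\mathbf E\|\nabla f(\bar z^K)\|\le\frac{r_0}{ahK}+\frac{bh}{2a}.$$

*The right side is least at $h=\sqrt{2r_0/(bK)}$, where it equals $\sqrt{2r_0b}/(a\sqrt K)$.*

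Under (4), the bound is

$$\frac{(1-\beta)r_0}{K\gamma\mu_{\mathcal D}}+\frac{L\gamma\gamma_{\mathcal D}}{2\mu_{\mathcal D}(1-\beta)},$$

as in [G]. Their other two bounds are the case $\gamma=\gamma_0/\sqrt K$ and its optimum over $\gamma_0$.

### 3.2 Convex Case

**Assumption 3.2.** The function $f$ is convex with a minimizer $x^*$, and $R_0=\max\{\|x-x^*\|_*: f(x)\le f(x^0)\}$ is finite.

Put

$$q_k=\frac{ah_k}{R_0},\qquad M=\frac{bR_0^2}{2a^2}.$$

**Theorem 3.2 (Constant stepsize).** *Under Assumption 3.2, if $q_k\equiv q\in(0,1]$, then*

$$r_k\le(1-q)^kr_0+qM.$$

*For $0<\varepsilon\le2M$, the choice $q=\varepsilon/(2M)$ gives $r_K\le\varepsilon$ once $K\ge(2M/\varepsilon)\ln(2r_0/\varepsilon)$.*

Under (4) we have $q=\frac{\gamma\mu_{\mathcal D}}{(1-\beta)R_0}$ and $qM=\frac{L\gamma\gamma_{\mathcal D}R_0}{2(1-\beta)\mu_{\mathcal D}}$, which are the constants of [G].

**Theorem 3.3 (Decreasing stepsizes).** *Under Assumption 3.2, let $q_k=2/(k+\tau)$ with any $\tau>0$, and put $C=\max\{\tau r_0,4M\}$. Then*

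$$r_k\le\frac{C}{k+\tau}.$$

*In particular, $r_K\le\varepsilon$ once $K\ge C/\varepsilon-\tau$.*

The rule of [G] is $\gamma^k=2/(\alpha k+\theta)$ with $\alpha=a/((1-\beta)R_0)$. This is the case $\tau=\theta/\alpha$, and the bound takes their form

$$r_k\le\frac{1}{1+\alpha k/\theta}\max\Big\{r_0,\ \frac{2b}{\alpha\theta(1-\beta)^2}\Big\}.$$

Their iteration count is the case $\theta=2/\alpha$. Their restriction $\theta\ge2/\alpha$ is not needed.

### 3.3 Strongly Convex Case

**Assumption 3.3.** For some $\mu>0$ and all $x,y$, we have $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|_*^2$.

Minimizing both sides over $y$ gives

$$\|\nabla f(x)\|^2\ge2\mu\Delta(x). \tag{8}$$

**Theorem 3.4 (Solution-dependent stepsizes).** *Under Assumption 3.3, let $h_k=\eta_k\sqrt{2\mu\Delta(z^k)}$. Suppose the numbers $\eta_k>0$ satisfy $\mu(2a\eta_k-b\eta_k^2)\ge q$ for all $k$, where $q\in(0,1]$. Then*

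$$r_k\le(1-q)^kr_0.$$

*In particular, $r_K\le\varepsilon$ once $K\ge q^{-1}\ln(r_0/\varepsilon)$.*

The statement of [G] is the case $\eta_k=\theta_k\mu_{\mathcal D}/L$ and $q=\theta\mu\mu_{\mathcal D}^2/L$, where $\theta=\inf_k(2\theta_k-\gamma_{\mathcal D}\theta_k^2)$.

**Theorem 3.5 (Solution-free stepsizes).** *Under Assumption 3.3, suppose that $\ell>0$ on the support of $\mathcal D$, that*

$$\mathbf E\big[\langle g,s\rangle^2/\ell(s)\big]\ge\nu\|g\|^2\quad\text{for all }g,$$

*and that $q=\mu\nu\in(0,1]$. Fix $t>0$ and let $h_k=|f(z^k+ts^k)-f(z^k)|/(t\,\ell(s^k))$. Then*

$$r_k\le(1-q)^kr_0+\frac{bt^2}{8q}.$$

*If $t^2\le4\varepsilon q/b$, then $r_K\le\varepsilon$ once $K\ge q^{-1}\ln(2r_0/\varepsilon)$.*

For this theorem [G] assumes $\|s\|_2=1$ and $\mu_{\mathcal D}^2\le L/\mu$. Then $\ell=b=L$, and Jensen's inequality allows $\nu=\mu_{\mathcal D}^2/L$. This gives their statement.

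## 4 Stochastic Momentum Three Points with Importance Sampling (SMTP_IS)

**Assumption 4.1 (Coordinate-wise smoothness).** There are $L_1,\dots,L_d>0$ with $f(x+te_i)\le f(x)+t\nabla_if(x)+\frac12L_it^2$ for all $x$, $t$ and $i$, where $e_i$ is the $i$-th coordinate vector.

SMTP_IS is Algorithm 1 with the direction $e_i$ drawn with probability $p_i>0$. In Theorems E.1–E.4 of [G], its stepsize along $e_i$ is $\gamma^k/w_i$ for fixed weights $w_i>0$, and we keep the notation $h_k=\gamma^k/(1-\beta)$. In Theorem E.5 it uses the rule of Theorem 3.5 with $\ell(e_i)=L_i$.

**Corollary 4.1.** *Let Assumption 4.1 replace Assumption 3.1, and run SMTP_IS with line (R). Then Theorems 3.1–3.4 hold with*

$$\|\cdot\|=\|\cdot\|_1,\qquad a=\min_i\frac{p_i}{w_i},\qquad b=\sum_i\frac{p_iL_i}{w_i^2},$$

*and Theorem 3.5 holds with*

$$\|\cdot\|=\|\cdot\|_2,\qquad \nu=\min_i\frac{p_i}{L_i},\qquad b=\sum_ip_iL_i.$$

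These are Theorems E.1–E.5 of [G], with $\eta_k=\theta_ka/b$ in E.4. For $w_i=L_i$ and $p_i=L_i/\sum_jL_j$, we get $b/a^2=d\sum_iL_i$ and $1/\nu=\sum_iL_i$. These are the constants in Table 1 of [G].

## 5 Counterexamples

The proofs in [G] use the identity $z^k=x^k-\beta h_kv^{k-1}$. Without (R), the algorithm guarantees it only with $h_k$ replaced by the stepsize of the last accepted move. After the stepsize changes, the trial points need not be centered at $z^k$, and they can be rejected forever. Both examples below run the method without (R), so that

$$z_\pm=x^k-h_k(\beta v^{k-1}\pm s^k).$$

**Stepsizes that vary in time.** Take $d=1$, $f(x)=x^2/2$, $x^0=1$, $s\equiv1$ and $\beta=4/5$. The hypotheses of [G] hold with $L=5/4$ and $\mu=\mu_{\mathcal D}=\gamma_{\mathcal D}=R_0=1$.

If $0<h_0<1$, the first move gives $v^0=1$, $z^1=1-h_0$ and $x^1=1-h_0/5$. Until another move is accepted, the trial points are

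$$z_+=x^1-\tfrac95h_k,\qquad z_-=x^1+\tfrac15h_k.$$

Since $z_->z^1>0$, only $z_+$ could be accepted.

- *Theorem 3.3, with $\alpha=5$ and $\theta=10.5$.* Here $h_k=2/(k+2.1)$ and $z^1=1/21<0.05$. The point $z_+=17/21-3.6/(k+2.1)$ increases with $k$. It is below $-0.06$ at $k=2$ and above $0.1$ at $k=3$, so it is always rejected.
- *Theorem 3.4, with $\theta_k=1$.* Here $h_k=0.8|z^k|$, so $z^1=0.2$, $h_1=0.16$ and $z_+=0.552$. The move is rejected and the same iteration repeats.
- *Theorem 3.5, with $t=0.1$.* Here $h_k=0.8|z^k+0.05|$, so $z^1=0.16$, $h_1=0.168$ and $z_+=0.5296$. Again the move is rejected and the iteration repeats.

In the first two cases $r_k$ is a positive constant for $k\ge1$, while the claimed bounds tend to zero. In the third, $r_k=0.0128$ for $k\ge1$, while the claimed bound tends to $L^2t^2/8<0.002$. With $p_1=w_1=1$ and $L_1=5/4$, the same runs contradict Theorems E.3–E.5.

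**Stepsizes that vary with the coordinate.** Take $f(x)=\frac12\|x\|_2^2$ on $\mathbb R^2$, with $L_1=L_2=1$. Run SMTP_IS with

$$x^0=(8,2500),\quad p=(\tfrac78,\tfrac18),\quad w=(1,100),\quad\beta=0.99,\quad\gamma=0.01.$$

With probability $(7/8)^8>1/3$, the first eight directions are $e_1$. In that event $z^8=(0,2500)$ and $x^8-z^8=\beta v^7=ce_1$, where $c=\sum_{j=1}^8 0.99^j\ge7.64$.

The subsequent trial points are $z^8\mp e_1$ or $z^8+0.99c\,e_1\mp0.01e_2$. The first kind increases $2f$ by $1$, and the second by at least $7.5^2-50>0$. Hence the method stays at $z^8$, and

$$\liminf_{K\to\infty}\mathbf E\|\nabla f(\bar z^K)\|_1>833,\qquad r_k\ge2500^2/6>10^6.$$

Here $b/(2a)<351$ and $R_0<2501$. The bounds of Theorems E.1 and E.2 therefore tend to $b/(2a)<351$ and $R_0b/(2a)<9\cdot10^5$, and both are violated.

## 6 Conclusion

Whenever the identity used in [G] holds, SMTP is STP with stepsize $\gamma^k/(1-\beta)$, and SMTP_IS is STP along rescaled coordinate vectors. All ten bounds then follow from inequality (6). The identity is automatic for a constant stepsize and has to be enforced otherwise. In particular, at a constant stepsize, tuning $\beta$ has the same effect as tuning the stepsize of STP.

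# Supplementary Material

Citations below give credit only. No proof relies on a cited result.

## A Preliminaries

**Proof of Lemma 3.1.** For constant $h$, the initial triple and every triple formed in step 2 satisfy $x=z+\beta hv$ by definition. Otherwise (R) imposes this relation. Since $\gamma^k+\beta h_k=h_k$,

$$z_\pm=x^k-h_k(\beta v^{k-1}\pm s^k)=z^k\mp h_ks^k.$$

One of these points is $z^k+ts^k$ with $|t|=h_k$ and $t\langle g^k,s^k\rangle\le0$. Applying (2) to it gives (6). Taking expectations, and using (3) with the independence of $s^k$ and $z^k$, gives (7). ∎

We use one remark twice. If $r_{k+1}\le(1-q)r_k+qc$ with $0<q\le1$ and $c\ge0$, then $r_{k+1}-c\le(1-q)(r_k-c)$, so

$$r_k\le(1-q)^kr_0+c. \tag{9}$$

The logarithmic iteration counts all follow from $1-q\le e^{-q}$.

## B Non-Convex Case

**Proof of Theorem 3.1.** Summing (7) and using $r_K\ge0$ gives

$$ah\sum_{k<K}\mathbf E\|g^k\|\le r_0+\tfrac12Kbh^2.$$

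Divide by $ahK$. The two resulting terms have a fixed product, so their sum is least when they are equal. ∎

## C Convex Case

As in Bergou et al. (2020), convexity and $f(z^k)\le f(x^0)$ give $\Delta(z^k)\le\langle g^k,z^k-x^*\rangle\le R_0\|g^k\|$. Hence (7) yields

$$r_{k+1}\le(1-q_k)r_k+q_k^2M. \tag{10}$$

This is the recursion familiar from the Frank–Wolfe method, and the induction below is the usual one for it (Jaggi, 2013).

**Proof of Theorem 3.2.** Apply (9) to (10) with $c=qM$. ∎

**Proof of Theorem 3.3.** The bound holds at $k=0$. Suppose $r_k\le C/u$, where $u=k+\tau$. If $u\ge2$, then (10) and $4M\le C$ give

$$r_{k+1}\le\frac{C(u-2)+C}{u^2}\le\frac C{u+1}.$$

If $u<2$, the factor $1-q_k$ is negative. The hypotheses of [G] allow this case, but their induction does not treat it. It suffices to show $r_0\le M$, because then $r_{k+1}\le r_0\le C/4\le C/(u+1)$.

We adapt the standard argument for co-coercivity of the gradient (Nesterov, 2004). Let $s\sim\mathcal D$ and $y=x^*+(R_0/a)\operatorname{sign}(\langle g^0,s\rangle)\,s$. Then

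$$f(x^0)\le f(x^0)+\langle g^0,x^*-x^0\rangle+R_0\|g^0\|\le\mathbf Ef(y)\le f_*+M.$$

The first inequality uses $\|x^0-x^*\|_*\le R_0$. The second uses convexity at $x^0$ and (3). The third uses (2) at $x^*$, where the gradient vanishes, and $\mathbf E\,\ell(s)\le b$. ∎

## D Strongly Convex Case

**Proof of Theorem 3.4.** The stepsize $h_k$ does not depend on $s^k$. By (8), $h_k\|g^k\|\ge2\mu\eta_k\Delta(z^k)$, and by definition $h_k^2=2\mu\eta_k^2\Delta(z^k)$. Taking expectations in (6) therefore gives

$$r_{k+1}\le(1-2\mu a\eta_k+\mu b\eta_k^2)\,r_k\le(1-q)r_k.\qquad∎$$

**Proof of Theorem 3.5.** Write $\ell=\ell(s^k)$, $p=\langle g^k,s^k\rangle$ and $\delta=(f(z^k+ts^k)-f(z^k))/t$, so that $h_k=|\delta|/\ell$. Convexity and (2) give $0\le\delta-p\le\ell t/2$. We complete the square in (6), as is usual for inexact gradients (e.g., Ajalloeian & Stich, 2020):

$$\Delta(z^{k+1})-\Delta(z^k)\le\frac{\delta^2-2\delta p}{2\ell}=\frac{(\delta-p)^2-p^2}{2\ell}\le\frac{\ell t^2}8-\frac{p^2}{2\ell}.$$

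By the hypothesis on $\nu$ and (8), $\mathbf E[p^2/(2\ell)]\ge\mu\nu r_k$. Thus $r_{k+1}\le(1-q)r_k+bt^2/8$, and (9) applies with $c=bt^2/(8q)$. ∎

## E SMTP_IS

**Proof of Corollary 4.1.** Identity (5) uses no property of $f$. For SMTP_IS it gives the trial points $z^k\mp h_k\,e_i/w_i$, which are those of SMTP with the direction $s=e_i/w_i$ drawn with probability $p_i$. For this distribution, Assumption 4.1 is (2) with $\ell(s)=L_i/w_i^2$, and

$$\mathbf E\,\ell(s)=\sum_i\frac{p_iL_i}{w_i^2},\qquad \mathbf E|\langle g,s\rangle|=\sum_i\frac{p_i}{w_i}|g_i|\ge a\|g\|_1.$$

So Theorems 3.1–3.4 apply.

For Theorem 3.5, take $w_i=1$. Assumption 3.1 also holds with $\|\cdot\|_2$, since $\|g\|_1\ge\|g\|_2$, and

$$\mathbf E\big[\langle g,s\rangle^2/\ell(s)\big]=\sum_i\frac{p_i}{L_i}g_i^2\ge\nu\|g\|_2^2.$$

Finally, comparing Assumptions 3.3 and 4.1 along $e_i$ gives $\mu\le L_i$, so $\mu\nu\le1$. ∎
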